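# Cooperative Manipulation without Force/Torque Measurements: Shorter Proofs of the Tracking Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a shorter proof of the prescribed performance theorem of Verginis, Mastellaro, and Dimarogonas for $N$ robots that rigidly hold an object. The controller is unchanged and its positive gains are arbitrary. We assume that the robots avoid kinematic singularities, that their joint variables are bounded when the object pose is, and that the disturbances are bounded in time. We also assume that the errors start inside their envelopes and that the pitch envelope avoids $\pm\pi/2$. The pose error then stays in its envelope and all signals are bounded. The pose loop is settled by the sign of a scalar equation, so only one Lyapunov function is needed. Neither the closed loop in error coordinates nor a formula for the derivative of the reference velocity is required. We also give a compact proof of the companion adaptive theorem for linearly parameterized dynamics and disturbances.

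**Index Terms**—cooperative manipulation, prescribed performance control, adaptive control, unit quaternions.

## I. Introduction

Teams of robots can carry loads that no single arm can handle. With rigid grasps, the team and its load form one mechanical system, which can be steered without sensing the contact forces. Verginis, Mastellaro, and Dimarogonas [1] proposed two decentralized controllers for this task. One is adaptive and achieves asymptotic tracking. The other uses no dynamic model and confines the pose error to an envelope chosen in advance. Its guarantee, Theorem 3 of [1], is our main subject.

Prescribed Performance Control (PPC) originates in [2], and the related funnel control in [3] (see the survey [4]). The usual analysis of model-free PPC follows [5]: one takes a maximal solution, bounds a Lyapunov function of a transformed error in each loop, and extends the solution. The proof in [1] has this form. It is supported by an appendix that rewrites the closed loop in normalized errors and differentiates the reference velocity.

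Several variants of this analysis exist; [6] uses a different reference velocity and one Lyapunov function per pose coordinate, and [7] argues coordinatewise by contradiction for an input-constrained controller under feasibility conditions. The most economical treatment known to us of the feedback used in [1] is contained in the output-feedback analysis of [8, Theorem 2]. It works in the plant coordinates, bounds signals by compactness, and uses one barrier Lyapunov function for each of the two loops.

### A. Contribution and Outline

Under the assumptions of Section III, we obtain the following.

1. We prove the PPC theorem of [1] with one Lyapunov function. The pose loop splits into six scalar equations, whose signs keep the errors away from the envelopes. The chain rule on a compact set then supplies everything that the velocity loop needs.
2. The same proof gives a bound on the reference velocity that is linear in the perturbation of the pose loop, and a bound on the input that is polynomial in the perturbation of the velocity loop. Both bounds are exponential in [1].
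3. For linearly parameterized models, we prove the adaptive theorem of [1] without differentiating the Lyapunov function twice.

The individual tools are known. Scalar sign arguments are classical in funnel control and appear in [7] and [8, Theorem 1]. The use of plant coordinates and compactness is shared with [8]. The Lyapunov functions that we keep are those of [1], the adaptive one being of Slotine–Li type [9], and the final convergence step is that of Tao [10]. Our contribution is the shorter route through these tools. No result of [1] is used.

Section II collects background, and Section III states the model and the problem. Section IV contains the two proofs, which are independent of each other; the main one is in Section IV-B. Section V compares them with earlier proofs, and Section VI concludes.

## II. Notation and Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $S(a)b=a\times b$ for $a,b\in\mathbb R^3$. Scalar functions act on vectors componentwise. The agents are indexed by $\mathcal N=\{1,\dots,N\}$ and the pose coordinates by $\mathcal K=\{x,y,z,\phi,\theta,\psi\}$. Relations involving time derivatives hold almost everywhere.

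### B. Unit Quaternions

A unit quaternion $\zeta=[\varphi,\epsilon^\top]^\top$ with angular velocity $\omega$ satisfies [11]
$$
\dot\zeta=\tfrac12E(\zeta)\omega,\qquad E(\zeta)=\begin{bmatrix}-\epsilon^\top\\ \varphi I_3-S(\epsilon)\end{bmatrix}.
$$
The error between two orientations $\zeta_O,\zeta_d$ is the unit quaternion with components
$$
e_\varphi=\zeta_O^\top\zeta_d,\qquad e_\epsilon=E(\zeta_O)^\top\zeta_d=-E(\zeta_d)^\top\zeta_O .
$$
The orientations coincide exactly when $e_\epsilon=0$. The product rule gives
$$
\dot e_\varphi=\tfrac12e_\epsilon^\top(\omega_O-\omega_d).\tag{1}
$$

### C. Prescribed Performance

A *performance function* has the form $\rho(t)=(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty$, with $\rho_0>\rho_\infty>0$ and $l>0$. It takes values in $[\rho_\infty,\rho_0]$ and has a bounded derivative. For $\xi\in(-1,1)$, let
$$
T(\xi)=\ln\frac{1+\xi}{1-\xi},\qquad \Phi(\xi)=T'(\xi)T(\xi)=\frac{2T(\xi)}{1-\xi^2}.
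$$
Both are smooth, odd, increasing bijections from $(-1,1)$ onto $\mathbb R$, and $|\Phi|\ge2|T|$.

### D. Dynamical Systems

**Theorem 1** (Carathéodory [12, Sec. I.5]). *Let $\mathcal D$ be relatively open in $\mathbb R_{\ge0}\times\mathbb R^m$. Let $H:\mathcal D\to\mathbb R^m$ be measurable in $t$, continuous in $\sigma$, and bounded on compact sets. For each $(0,\sigma_0)\in\mathcal D$, the problem $\dot\sigma=H(t,\sigma)$, $\sigma(0)=\sigma_0$, has a locally absolutely continuous solution, and every solution extends to a maximal one on an interval $[0,\tau)$. If $\tau<\infty$, the graph of the maximal solution is contained in no compact subset of $\mathcal D$.*

**Lemma 1.** *If $f:[0,\tau)\to\mathbb R$ is locally absolutely continuous and $\dot f\le0$ wherever $f>c$, then $f\le\max\{f(0),c\}$.*

*Proof:* Suppose that $f(t_1)$ exceeds this maximum, and let $t_0<t_1$ be the last time at which $f$ does not. Then $f>c$ on $(t_0,t_1]$, so $f(t_1)\le f(t_0)$, a contradiction. ∎

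## III. Problem Formulation

We use the model of [1].

### A. Robotic Agents

Agent $i$ has joint variables $q_i\in\mathbb R^{n_i}$ and end-effector twist $v_i=J_i(q_i)\dot q_i$, with $J_i$ smooth. On the open set $\mathbb S_i=\{q_i:\det(J_iJ_i^\top)>0\}$, its dynamics are
$$
M_i(q_i)\dot v_i+C_i(q_i,\dot q_i)v_i+g_i(q_i)+d_i(q_i,\dot q_i,t)=u_i-f_i .
$$
Here $u_i\in\mathbb R^6$ is the input, $f_i$ is the wrench exerted on the object, and $d_i$ is a disturbance. The inertia $M_i$ is $C^1$, symmetric, and positive definite, and $C_i,g_i$ are continuous. We stack the $q_i$ into $q\in\mathbb S=\prod_i\mathbb S_i\subset\mathbb R^n$. The vectors $u,f,g,d$ and the block-diagonal matrices $M,C$ are formed likewise.

### B. Object

The object has position $p_O$, Euler angles $\eta_O=[\phi_O,\theta_O,\psi_O]^\top$, pose $x_O=[p_O^\top,\eta_O^\top]^\top$, and twist $v_O=[\dot p_O^\top,\omega_O^\top]^\top$. It obeys
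$$
\dot x_O=J_O(\eta_O)v_O,\qquad M_O\dot v_O+C_Ov_O+g_O+d_O=f_O .\tag{2}
$$
The terms $M_O,g_O$ depend on the pose, $C_O,d_O$ also on the velocity, and $d_O$ also on time. The terms $M_O,C_O,g_O$ have the same properties as $M_i,C_i,g_i$. Roll and yaw are treated as real numbers, and $J_O$ is smooth and invertible for $|\theta_O|<\pi/2$.

### C. Coupled Dynamics

Let $r_i(q_i)$ be the vector from the $i$th grasping point to the center of mass of the object. Rigidity gives
$$
v_i=J_{O_i}v_O,\qquad f_O=G^\top f,\qquad J_{O_i}=\begin{bmatrix}I_3&S(r_i)\\0&I_3\end{bmatrix},
$$
where $G(q)$ stacks the $J_{O_i}$. The joints move according to
$$
\dot q_i=J_i^\top(J_iJ_i^\top)^{-1}J_{O_i}v_O .\tag{3}
$$
This is forced when $n_i=6$, and for $n_i>6$ it is the redundancy resolution used in the proof in [1]. Eliminating $f$ yields
$$
\widetilde M\dot v_O+h=G^\top u,\qquad h=\widetilde Cv_O+\widetilde g+\widetilde d,\tag{4}
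$$
with
$$
\begin{aligned}
\widetilde M&=M_O+G^\top MG, & \widetilde C&=C_O+G^\top CG+G^\top M\dot G,\\
\widetilde g&=g_O+G^\top g, & \widetilde d&=d_O+G^\top d .
\end{aligned}
$$
In particular, $\widetilde M$ is symmetric and positive definite.

The load is shared through continuous matrices $J_{M_i}(q)$ that satisfy, on grasping configurations,
$$
\textstyle\sum_iJ_{O_i}^\top J_{M_i}=I_6 .\tag{5}
$$
Any such matrices will do. The distribution of [13], adopted in [1], is
$$
J_{M_i}=\begin{bmatrix}(m_i^\star/m_O^\star)I_3&m_i^\star S(r_i)(J_O^\star)^{-1}\\0&J_i^\star(J_O^\star)^{-1}\end{bmatrix}.
$$
Here $m_i^\star>0$ and $J_i^\star\succ0$ satisfy $\sum_im_i^\star r_i=0$, while $m_O^\star=\sum_im_i^\star$ and $J_O^\star=\sum_i\big(J_i^\star-m_i^\star S(r_i)^2\big)$. Block multiplication gives (5). (In [1] the two matrix factors of the upper right block are printed in the opposite order. The order above is the one that gives (5) in general, and [1] relies on (5).)

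By (3), each end-effector moves with the twist of a frame fixed to the object. A solution that starts in a grasping configuration therefore remains in one. We consider only such solutions, and we substitute (5) into the closed-loop equations.

**Problem 1.** Let $x_d=[p_d^\top,\eta_d^\top]^\top$ be a $C^2$ trajectory, bounded together with its first two derivatives, whose pitch satisfies $|\theta_d|\le\bar\theta<\pi/2$. Show that the controllers of [1] keep all signals bounded and achieve, respectively, 1) convergence of the pose error to zero, and 2) confinement of the pose error to prescribed envelopes.

**Assumption 1** (Feedback and geometry). Every agent measures its own $q_i,\dot q_i$ and knows the constant grasp offsets.

**Assumption 2** (Joint configurations). Along the motion, $q$ stays in a closed subset of $\mathbb R^n$ contained in $\mathbb S$, and $q$ is bounded if the object pose is bounded.

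**Assumption 3** (Disturbances). The functions $d_i,d_O$ are continuous in the state and measurable in $t$. They are bounded, uniformly in $t$, on compact sets of states.

Assumption 1 only serves to let each agent compute its input without communication. The first clause of Assumption 2 is Assumption 3 of [1]. The second clause is not listed in [1], but the proof there uses it, attributing it to the inverse kinematics. It is automatic for joints with finite range. It cannot be dropped in general, since an arm that keeps carrying the object around its base winds up the base joint. It also excludes no case in which the theorems of [1] hold, because both conclude that $q$ is bounded.

## IV. Main Results

### A. Adaptive Control with Quaternion Feedback

This scheme lets the pitch pass through $\pm\pi/2$, where Euler rates are undefined. In this subsection the pose is therefore $(p_O,\zeta_O)$, and all object terms are regarded as functions of $(p_O,\zeta_O,v_O)$ and, for the disturbance, of $t$. We use the standard structure of rigid-body models [9], [11] and the disturbance model of [1].

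**Assumption 4** (Model structure). The matrices $\dot M_i-2C_i$ and $\dot M_O-2C_O$ are skew-symmetric. There are known continuous regressors $Y_i,Y_O$ and constant vectors $\vartheta_i,\vartheta_O$ such that, for all $a,b\in\mathbb R^6$,
$$
\begin{aligned}
M_iJ_{O_i}b+(M_i\dot J_{O_i}+C_iJ_{O_i})a+g_i&=Y_i(q_i,\dot q_i,a,b)\vartheta_i,\\
M_Ob+C_Oa+g_O&=Y_O(p_O,\zeta_O,v_O,a,b)\vartheta_O .
\end{aligned}
$$
Moreover, $d_i=\delta_i\bar d_i$ and $d_O=\delta_O\bar d_O$, where $\bar d_i,\bar d_O$ are constant and the known matrices $\delta_i,\delta_O$ have the regularity of Assumption 3.

Let $\zeta_d$ and $v_d=[\dot p_d^\top,\omega_d^\top]^\top$ be the desired quaternion and twist, so that $v_d,\dot v_d$ are bounded. Put
$$
e_p=p_O-p_d,\qquad e=\begin{bmatrix}e_p\\-e_\epsilon\end{bmatrix},\qquad v_f=v_d-K_fe,\qquad s=v_O-v_f,
$$
with $K_f=\mathrm{diag}\{k_pI_3,k_\zeta I_3\}\succ0$. The kinematics express $\dot e$ as a continuous function of $(\zeta_O,\zeta_d,v_O,v_d)$, so $\dot v_f$ involves no measured acceleration.

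Evaluate the regressors at $(a,b)=(v_f,\dot v_f)$. Stack the unknown constants $\vartheta_i,\bar d_i,\vartheta_O,\bar d_O$ into $\Theta$, and their estimates into $\hat\Theta$. Let $W$ be the block row formed, in the same order, from $J_{O_i}^\top Y_i$, $J_{O_i}^\top\delta_i$, $Y_O$, $\delta_O$. The protocol of [1] reads
$$
\begin{aligned}
u_i&=Y_i\hat\vartheta_i+\delta_i\hat d_i+J_{M_i}\big(Y_O\hat\vartheta_O+\delta_O\hat d_O-e-K_vs\big),\\
\dot{\hat\Theta}&=-\Gamma W^\top s,
\end{aligned}\tag{6}
$$
where $K_v$ and $\Gamma$ are diagonal and positive definite.

**Theorem 2.** *Under Assumptions 1–4, every maximal solution of the closed loop with (6) is defined for all $t\ge0$, all closed-loop signals are bounded, and $e_p,e_\epsilon,s\to0$.*

*Proof:* Theorem 1 applies to the state $(q,p_O,\zeta_O,v_O,\hat\Theta)$. For this purpose we extend the model to $\zeta_O\ne0$ by normalizing $\zeta_O$, and note that $\|\zeta_O\|$ is conserved. Let $[0,\tau)$ be a maximal interval, and set $\widetilde\Theta=\hat\Theta-\Theta$. By (4)–(6) and Assumption 4,
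$$
\widetilde M\dot s+\widetilde Cs=W\widetilde\Theta-e-K_vs .\tag{7}
$$
The matrix
$$
\dot{\widetilde M}-2\widetilde C=(\dot M_O-2C_O)+G^\top(\dot M-2C)G+(\dot G^\top MG-G^\top M\dot G)
$$
is a sum of skew-symmetric matrices. By (1), the function $U=\frac12\|e_p\|^2+2(1-e_\varphi)\ge0$ satisfies $\dot U=e^\top(v_O-v_d)=e^\top(s-K_fe)$. Hence
$$
V=U+\tfrac12s^\top\widetilde Ms+\tfrac12\widetilde\Theta^\top\Gamma^{-1}\widetilde\Theta
\quad\text{satisfies}\quad
\dot V=-e^\top K_fe-s^\top K_vs .\tag{8}
$$

Thus the pose and $\hat\Theta$ are bounded. By Assumption 2, $q$ stays in a compact subset of $\mathbb S$. So $\widetilde M$ is uniformly positive definite, and $s$ and $v_O$ are bounded too. Theorem 1 gives $\tau=\infty$. The regularity of the model now bounds $\dot q,\dot e,\dot v_f,W,u$, and (7) bounds $\dot s$.

Finally, $z=(e,s)$ is square integrable by (8). Since $\big|\frac{d}{dt}\|z\|^3\big|\le3\|z\|^2\|\dot z\|$ is integrable, $\|z\|$ has a limit. Square integrability forces this limit to be zero. ∎

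### B. Prescribed Performance Control

We return to Euler angles and drop Assumption 4. Let $e_s=x_O-x_d$, and fix any gains $g_s,g_v>0$. The protocol of [1] has two steps.

**Step I.** Choose performance functions $\rho_{s_k}$, $k\in\mathcal K$, with $\rho_{s_k,0}>|e_{s_k}(0)|$ for $k\ne\theta$, and with $\rho_{s_\theta,0}=\theta^*$, where $\theta^*+\bar\theta<\pi/2$. With $\rho_s=\mathrm{diag}\{\rho_{s_k}\}$, set
$$
\xi_s=\rho_s^{-1}e_s,\qquad v_r=-g_sJ_O(\eta_O)^{-1}\rho_s^{-1}\Phi(\xi_s).\tag{9}
$$

**Step II.** Let $e_v=v_O-v_r$, and choose performance functions $\rho_{v_k}$ with the common initial value $\bar\rho_v=\|e_v(0)\|+\alpha$, $\alpha>0$. With $\rho_v=\mathrm{diag}\{\rho_{v_k}\}$, set
$$
\xi_v=\rho_v^{-1}e_v,\qquad w=\rho_v^{-1}\Phi(\xi_v),\qquad u_i=-g_vJ_{M_i}w .\tag{10}
$$

The vectors $\Phi(\xi_s)$ and $\Phi(\xi_v)$ are the products written $r_s\varepsilon_s$ and $r_v\varepsilon_v$ in [1].

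**Theorem 3.** *Let Assumptions 1–3 hold, and let $|\theta_O(0)-\theta_d(0)|<\theta^*$. Then the closed loop with (9), (10) has a solution, and every maximal solution is defined for all $t\ge0$ and satisfies*
$$
|e_{s_k}(t)|<\rho_{s_k}(t),\qquad|e_{v_k}(t)|<\rho_{v_k}(t),\qquad k\in\mathcal K,\ t\ge0 .
$$
*All closed-loop signals are bounded, including $q,\dot q,x_O,v_O,v_r,T(\xi_s),T(\xi_v)$, and $u$.*

*Proof:* By (5) and (10), $G^\top u=-g_vw$. Consider (2)–(4) as an equation for $(q,x_O,v_O)$ on the relatively open set
$$
\mathcal D=\{(t,q,x_O,v_O):\ q\in\mathbb S,\ \|\xi_s\|_\infty<1,\ \|\xi_v\|_\infty<1\}.
$$
On $\mathcal D$, the pose $x_O=x_d+\rho_s\xi_s$ is bounded and $|\theta_O|\le\bar\theta+\theta^*<\pi/2$, so $J_O$ is invertible and bounded. The initial point lies in $\mathcal D$, and Theorem 1 applies. Take any maximal solution. Below, "bounded" means bounded on its whole interval $[0,\tau)$.

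*Part A (pose loop).* Substituting $v_O=v_r+\rho_v\xi_v$ into $\dot x_O=J_Ov_O$ gives six scalar equations,
$$
\rho_{s_k}\dot\xi_{s_k}=b_{s_k}-\frac{g_s}{\rho_{s_k}}\Phi(\xi_{s_k}),\qquad b_s=J_O\rho_v\xi_v-\dot x_d-\dot\rho_s\xi_s .\tag{11}
$$
Each term of $b_s$ is bounded on $\mathcal D$, say $\|b_s\|_\infty\le B_s$. Whenever $g_s|\Phi(\xi_{s_k})|>\rho_{s_k,0}B_s$, the feedback term in (11) dominates, and $\dot\xi_{s_k}$ has the sign opposite to $\xi_{s_k}$. Lemma 1 therefore gives
$$
|\xi_{s_k}|\le\max\big\{|\xi_{s_k}(0)|,\ \Phi^{-1}(\rho_{s_k,0}B_s/g_s)\big\}<1 .\tag{12}
$$

By (11) and (12), $\dot\xi_s$ is bounded. Now $v_r$ is a smooth function of $(x_d,\rho_s,\xi_s)$. This triple has a bounded derivative and stays in a compact subset of the domain of that function. Hence $v_r$ and $\dot v_r$ are bounded, and so is $v_O=v_r+\rho_v\xi_v$.

By Assumption 2, $q$ stays in a compact subset of $\mathbb S$. Continuity and Assumption 3 then show that $\dot q,\dot x_O,h,\widetilde M^{-1}$ are bounded, and that $\widetilde M^{-1}\succeq\mu I_6$ for some $\mu>0$.

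*Part B (velocity loop).* By (4),
$$
\rho_v\dot\xi_v=b_v-g_v\widetilde M^{-1}w,\qquad b_v=-\widetilde M^{-1}h-\dot v_r-\dot\rho_v\xi_v ,
$$
and Part A gives $\|b_v\|\le B_v$ for some constant $B_v$. The function $V=\frac12\|T(\xi_v)\|^2$ has gradient $\Phi(\xi_v)=\rho_vw$ with respect to $\xi_v$, so
$$
\dot V=w^\top\big(b_v-g_v\widetilde M^{-1}w\big)\le\|w\|\big(B_v-g_v\mu\|w\|\big).\tag{13}
$$
Since $\|w\|\ge2\|T(\xi_v)\|/\bar\rho_v$, the right-hand side is negative once $V$ is large enough. By Lemma 1, $V$ is bounded. Thus $\xi_v$ stays in a compact subset of $(-1,1)^6$, and $w$, $u$, and $\dot v_O$ are bounded.

If $\tau$ were finite, these bounds would place the graph of the solution in a compact subset of $\mathcal D$, contrary to Theorem 1. Hence $\tau=\infty$, and the asserted inequalities hold by the definition of $\mathcal D$. ∎

**Remark 1 (Hypotheses not used).** The proof does not need the condition $v_O(0)=0$ or the bound on $\ddot x_d$, both of which are assumed in [1]. Nor does it need the local Lipschitz property invoked there.

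**Remark 2 (Control input bounds).** Inequality (12) says that
$$
g_s|\Phi(\xi_{s_k})|\le\max\{g_s|\Phi(\xi_{s_k}(0))|,\ \rho_{s_k,0}B_s\},
$$
so the bound on $v_r$ grows linearly with $B_s$.

For the input, write $\Phi=\Psi\circ T$ with $\Psi(y)=y(1+\cosh y)$, and put
$$
L=\max\{\|\Phi(\xi_v(0))\|_\infty,\ \bar\rho_vB_v/(g_v\mu)\},\qquad y_*=\Psi^{-1}(L).
$$
Then $V(0)\le3y_*^2$. If $V>3y_*^2$, one of the six components of $\Phi(\xi_v)$ exceeds $L$ in modulus, and (13) gives $\dot V<0$. By Lemma 1, $\|T(\xi_v)\|\le\sqrt6\,y_*$. Since $\frac12ye^y\le\Psi(y)\le2ye^y$ for $y\ge0$, we obtain
$$
\|\Phi(\xi_v)\|_\infty\le\Psi(\sqrt6\,y_*)\le2\sqrt6\,(2L)^{\sqrt6}\qquad\text{when }y_*\ge1 .
$$
The corresponding bounds in the appendix of [1] grow exponentially with $B_s/g_s$ and $B_v/g_v$.

## V. Discussion

The table lists what each proof of Theorem 3 requires.

| Step | Proof in [1] | Present proof |
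|---|---|---|
| Existence | Closed loop rewritten in normalized errors; Lipschitz property | Original equations; continuity |
| Pose loop | Lyapunov function, quadratic estimate, inversion of the logarithm | Sign of (11) |
| Bound on $\dot v_r$ | Explicit differentiation in an appendix | Chain rule on a compact set |
| Velocity loop | Second Lyapunov function, second inversion | Inequality (13) |

Compared with the tracking-loop estimates of [8], the pose Lyapunov function and its level sets are removed. This is possible because the factor $J_O^{-1}$ in (9) cancels the only coupling between the pose feedback terms.

No such cancellation occurs in the velocity loop, which is why we keep one Lyapunov function. For example, suppose that $\widetilde M^{-1}$ has the leading block $\left[\begin{smallmatrix}1&-2\\-2&5\end{smallmatrix}\right]$ and that $w$ is a positive multiple of $[1,1,0,0,0,0]^\top$. The feedback then pushes the first error coordinate outward, so the sign argument fails.

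For Theorem 2 the saving is smaller. The Lyapunov function is that of [1]. The four adaptation laws are handled as one, and an integration replaces the estimate of $\ddot V$ and Barbalat's lemma. Since neither controller has been modified, we report no new simulations or experiments.

## VI. Conclusion and Future Work

Under Assumptions 1–3, the prescribed performance guarantee of [1] follows from a scalar sign check, the chain rule, and one Lyapunov inequality. The same argument improves the bounds on the reference velocity and the input. Under Assumption 4 as well, the adaptive guarantee follows from one energy identity. A natural next question is which conditions on the reference trajectory and the initial configuration imply Assumption 2, which here, as in [1], is imposed on the motion.

## References

[1] C. K. Verginis, M. Mastellaro, and D. V. Dimarogonas, "Robust cooperative manipulation without force/torque measurements: Control design and experiments," arXiv:1710.11088.

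[2] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, no. 9, pp. 2090–2099, 2008.

[3] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, pp. 471–493, 2002.

[4] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449.

[5] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, no. 4, pp. 1217–1226, 2014.

[6] C. K. Verginis and D. V. Dimarogonas, "Distributed cooperative manipulation under timed temporal specifications," arXiv:1610.00913.

[7] R. Das and P. Jagtap, "Prescribed performance control of unknown Euler-Lagrange systems under input constraints," arXiv:2507.01426.

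[8] A. K. Gkesoulis, H. E. Psillakis, G. C. Karras, C. P. Bechlioulis, and K. P. Valavanis, "On prescribed performance differentiation and output-feedback tracking control of uncertain Euler-Lagrange systems," arXiv:2611.35947, 2026.

[9] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, no. 3, pp. 49–59, 1987.

[10] G. Tao, "A simple alternative to the Barbălat lemma," *IEEE Trans. Autom. Control*, vol. 42, no. 5, p. 698, 1997.

[11] B. Siciliano, L. Sciavicco, L. Villani, and G. Oriolo, *Robotics: Modelling, Planning and Control*. Springer, 2010.

[12] J. K. Hale, *Ordinary Differential Equations*, 2nd ed. Krieger, 1980.

[13] S. Erhart and S. Hirche, "Internal force analysis and load distribution for cooperative multi-robot manipulation," *IEEE Trans. Robot.*, vol. 31, no. 5, pp. 1238–1243, 2015.
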